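\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\obl}{\mathsf{O}}
\newcommand{\per}{\mathsf{P}}
\newcommand{\cneg}{{\sim}}
\newcommand{\inc}{{\bullet}}

\title{Definitional translations between the levels of the deontic da Costa hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which of the paraconsistent deontic logics $C^D_n$ of Vaz and Coniglio are definable in which. Definability means that there is a conservative translation which fixes the variables and replaces each connective by a formula; parameters, and background premises about the parameters, are allowed. We prove that $C^D_n$ is definable in $C^D_m$ if and only if $n=1$ or $n=m$, and that the same holds for da Costa's calculi $C_n$. Thus the levels $2,3,4,\ldots$ are pairwise incomparable. We also show how far this lower bound extends. If a fixed decoding formula may be applied to the output of the translation, then every $C^D_n$ can be recovered inside every $C^D_m$. This collapse needs the deontic operator: for the calculi $C_n$, decoding formulas leave the classification unchanged.
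\end{abstract}

\noindent{\bf Keywords:} Deontic logic; paraconsistent logic; translations between logics; nondeterministic semantics.

\section{Introduction}

Da Costa's calculi $C_1,C_2,\ldots$ form a strictly decreasing chain of logics in which a contradiction need not entail everything~\cite{daCosta}. Da Costa and Carnielli added an obligation operator to the first of them, in order to reason about conflicting duties~\cite{CC}. Recently, Vaz and Coniglio~\cite{VC} axiomatized a deontic system $C^D_n$ for every $n$. Building on the restricted nondeterministic matrices of Coniglio and Toledo~\cite{CT}, they characterized $C^D_n$ by swap Kripke models with $n+2$ truth values. They count $n+1$ negations in $C^D_n$, and suggest that the higher levels may tell apart more degrees of moral dilemma.

A weaker logic is often a more expressive one. Classical logic, for example, reappears inside every $C_n$ once a suitable negation is defined. This suggests two ways of improving on the results of~\cite{VC}. Each level might contain the previous ones through defined connectives, so that its models would serve for all of them. Or the higher levels might be definable in the lower ones, so that the additional truth values could be spared.

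These questions are only meaningful for translations that respect the structure of formulas. Conservative translations involving the calculi $C_n$ were given by D'Ottaviano and Feitosa~\cite{DF}, but Je\v{r}\'abek~\cite[Theorem~2.4]{Jer} proved that, if arbitrary maps are admitted, every finitary logic in a countable language translates conservatively into classical logic. We therefore use definitional translations (see~\cite{Woj}), which fix the variables and replace each connective by a formula. The known passage between $C_1$ and $Cila$ is of this kind~\cite{CCM}. We also permit parameters and background premises about them. We know of no earlier comparison of distinct levels of the hierarchy in these terms. Our main result is that
\[
C^D_n \text{ is definable in } C^D_m \quad\text{if and only if}\quad n=1 \text{ or } n=m,
\]
and likewise for $C_n$ and $C_m$. So both improvements are impossible, except that the first level is present in all the others. The reason is a rigidity property: for $n\geq2$, the definitions of negation and conjunction are forced to be literally $\neg x$ and $x\land y$.

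We then allow one fixed formula to be wrapped around the output of the translation, as double negation is in Glivenko's theorem. With this device all the systems $C^D_n$ can be recovered inside each other, while the calculi $C_n$ with $n\geq2$ remain incomparable.

Three ingredients of the proofs have antecedents. Our two-valued description of the models is a variant of the bivaluations of Lopari\'c and Alves~\cite{LA}. Our test for the identity of two formulas is in the spirit of Mortensen's theorem that $C_1$ has only trivial quotient algebras~\cite{Mor}. Marked auxiliary worlds are a standard tool for simulating one modal logic in another~\cite{KW}.

Section~\ref{sec:models} recalls the semantics of $C^D_n$. Section~\ref{sec:three} defines the three-valued systems of~\cite{VC}, including $C^D_1$, inside every level. Section~\ref{sec:rigid} proves the lower bound, and Section~\ref{sec:decode} treats decoding formulas. We close with the consequences for moral dilemmas.

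\section{The systems $C^D_n$ and their models}\label{sec:models}

Formulas are built from atoms by $\neg,\land,\lor,\to,\obl$. A formula \emph{contains} each of its subformulas, including itself. We put
\begin{gather*}
\alpha^0:=\alpha,\qquad \alpha^{k+1}:=\neg(\alpha^k\land\neg\alpha^k),\qquad \alpha^{(n)}:=\alpha^1\land\dots\land\alpha^n,\\
\cneg_n\alpha:=\neg\alpha\land\alpha^{(n)},\qquad \inc\alpha:=\alpha\land\neg\alpha,
\end{gather*}
where $\neg\alpha^k$ always means $\neg(\alpha^k)$. The consequence relation of $C^D_n$ is written $\vdash_n$. We use it only through the following characterization.

\begin{thm}[Vaz and Coniglio {\cite[Sections 6 and 7]{VC}}]\label{thm:VC}
Let $n\geq1$. Take the values $T,t_0,\dots,t_{n-1},F$. All but $F$ are designated, and $T,F$ are called Boolean. A \emph{swap Kripke model} for $C^D_n$ is a serial frame $(W,R)$ with maps $v_w$ from formulas to values such that, at each world $w$:
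\begin{enumerate}
\item designation follows the classical tables for $\land,\lor,\to$, and $\obl\alpha$ is designated iff $\alpha$ is designated at every successor of $w$;
\item $\neg\alpha$ is designated iff $v_w(\alpha)\neq T$;
\item a compound formula has a Boolean value if all its immediate subformulas do;
\item if $v_w(\alpha)=t_0$, then $v_w(\inc\alpha)=T$; and if $v_w(\alpha)=t_k$ with $k\geq1$, then $v_w(\inc\alpha)$ is not Boolean and $v_w(\alpha^1)=t_{k-1}$.
\end{enumerate}
Then $\Gamma\vdash_n\varphi$ iff, in every such model, $\varphi$ is designated at each world where all the members of $\Gamma$ are.
\end{thm}

It will be convenient to forget the indices of the values $t_k$.

\begin{defn}
Consider a serial frame in which each formula is true or false at each world. A formula $\alpha$ is a \emph{glut} at $w$ if both $\alpha$ and $\neg\alpha$ are true at $w$. The structure is an \emph{$n$-model} if the following hold at every world:
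\begin{description}
\item[(B0)] $\land,\lor,\to,\obl$ obey the usual Kripke clauses, and $\neg\alpha$ is true if $\alpha$ is false;
\item[(B1)] if a compound formula is a glut, so is one of its immediate subformulas;
\item[(B2)] if $\inc\alpha$ is a glut, so is $\alpha^1$;
\item[(B3)] $\alpha^n$ is not a glut.
\end{description}
\end{defn}

By (B1), if $\alpha^{k+1}$ is a glut then so is $\alpha^k$.

\begin{prop}
$\Gamma\vdash_n\varphi$ iff, in every $n$-model, $\varphi$ is true wherever $\Gamma$ is.
\end{prop}
\begin{proof}
In a swap Kripke model, read ``designated'' as ``true''. The gluts are the formulas with non-Boolean values, so (B0) and (B1) hold. If $\inc\alpha$ is a glut, then $\alpha$ has a value $t_k$ with $k\geq1$, which gives (B2). If $\alpha$ has value $t_k$, then $\alpha^k$ has value $t_0$ and $\alpha^{k+1}$ is false. As $k+1\leq n$, this gives (B3).

Conversely, in an $n$-model give the value $F$ to false formulas and $T$ to true non-gluts. Give a glut $\alpha$ the value $t_k$, where $k<n$ is greatest such that $\alpha^k$ is a glut. Conditions 1--3 are clear. Condition~4 follows from (B2) for $k=0$, and from (B1) and $(\alpha^1)^j=\alpha^{j+1}$ for $k\geq1$.
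\end{proof}

\begin{defn}
In an $n$-model, a formula is \emph{eligible} at $w$ if it is true at $w$ and either is an atom or has an immediate subformula which is a glut at $w$. It is \emph{barred} if it has the form $\delta^{n-1}\land\neg\delta^{n-1}$.
\end{defn}

\begin{lemma}\label{lem:gen}
Take a serial frame, truth values for the atoms at each world, and a set $G_w$ of formulas for each world $w$. These data \emph{generate} a unique $n$-model in which
\begin{quote}
$\gamma$ is a glut at $w$ iff it is eligible at $w$, is not barred, and either belongs to $G_w$ or has the form $\delta^1$.
\end{quote}
The truth value of $\gamma$ at $w$ depends only on what is true at the successors of $w$, on the truth values of the atoms of $\gamma$ at $w$, and on which proper subformulas of $\gamma$ lie in $G_w$. Every $n$-model is generated by its own sets of gluts.
\end{lemma}
\begin{proof}
Define truth and gluts together by recursion on formulas. Use the displayed rule for gluts, the Kripke clauses for $\land,\lor,\to,\obl$, and let $\neg\alpha$ be true iff $\alpha$ is false or a glut. Then (B0), (B1) and the assertion on dependence are immediate. If $\inc\delta$ is a glut, then $\delta^1$ is eligible and not barred, whence (B2). The only immediate subformula of $\delta^n$ is barred, whence (B3). Finally, in any $n$-model the gluts are eligible by (B1) and not barred by (B2) and (B3), and every eligible $\delta^1$ is a glut by (B2).
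\end{proof}

\begin{rmk}\label{rmk:prop}
The conditions of Theorem~\ref{thm:VC}, with $\obl$ omitted, characterize $C_n$~\cite{CT}. By the construction above, any such valuation extends to a model on one reflexive world. Hence $C_n$ is the $\obl$-free fragment of $C^D_n$.
\end{rmk}

\begin{lemma}\label{lem:basic}
The following hold at each world $w$ of an $n$-model generated by sets $G_w$.
\begin{enumerate}
\item $\alpha^{(n)}$ is true iff $\alpha$ is not a glut.
\item $\cneg_n\alpha$ is true iff $\alpha$ is false, and $\cneg_n\alpha$ is never a glut.
\item If $\gamma$ is a glut, $\gamma$ is not a negation, and every $\gamma^j\land\neg\gamma^j$ lies in $G_w$, then $\gamma^{n-1}$ is a glut.
\end{enumerate}
Consequently, for distinct atoms $p,z$, we have $p^k,\neg p^k\vdash_n z$ iff $k\geq n$.
\end{lemma}
\begin{proof}
1. If $\alpha$ is not a glut, then no $\alpha^j$ is, so every $\alpha^{j+1}$ is true. Otherwise let $k<n$ be greatest such that $\alpha^k$ is a glut. By (B2), $\alpha^k\land\neg\alpha^k$ is a true non-glut, so $\alpha^{k+1}$ is false.

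2. The first assertion follows from item~1. If $\cneg_n\alpha$ is true, then $\alpha$ is false, and by (B1) no formula built from $\alpha$ alone is a glut.

3. Let $j<n-1$ and let $\gamma^j$ be a glut. Then $\gamma^j\land\neg\gamma^j$ is eligible. It is not barred, since $\gamma^j=\delta^{n-1}$ would make $\gamma=\delta^{n-1-j}$ a negation. So it is a glut, and so is $\gamma^{j+1}$.

The last assertion follows from (B3) and item~3.
\end{proof}

\section{Definitional translations: the case of the three-valued systems}\label{sec:three}

We divide the atoms into two infinite sets, the \emph{variables} $p,q,z,x,y,\ldots$ and the \emph{parameters}. A formula is \emph{open} if it contains a variable, and \emph{parametric} otherwise. A \emph{context} $C(x)$ is a formula with no variable other than $x$. Formulas of the logic being translated (the source) contain no parameters.

\begin{defn}\label{def:definable}
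A \emph{definitional translation} assigns to each source connective $c$ a formula $d_c$ of the target logic, whose variables are among $x,y$ (only $x$, if $c$ is unary). It acts on formulas by
\[
\tau p=p,\qquad \tau(c(\alpha))=d_c(\tau\alpha),\qquad \tau(c(\alpha,\beta))=d_c(\tau\alpha,\tau\beta).
\]
A logic $\mathbf L$ is \emph{definable} in $\mathbf L'$ if there are such a $\tau$ and a set $\Theta$ of parametric formulas for which, for all $\Gamma$ and $\varphi$,
\[
\Gamma\vdash_{\mathbf L}\varphi\quad\text{iff}\quad\Theta,\tau\Gamma\vdash_{\mathbf L'}\tau\varphi.
\]
\end{defn}

\begin{rmk}
The operator $\obl$ may occur in any $d_c$, and $\Theta$ may be infinite. All our positive results have $\Theta=\emptyset$. Definability is transitive: compose the translations, treating the parameters of the first as variables for the second.
\end{rmk}

\subsection{A scheme for defining connectives}

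Fix a target $C^D_m$. From now on $\cneg$ without a subscript means $\cneg_m$. We treat a unary $c(\alpha)$ as $c(\alpha,\alpha)$, replacing $y$ by $x$ in its definition. In the following scheme, $U_c$ says when a compound is true and $E_c$ says when it may be a glut.

\begin{defn}\label{def:scheme}
Let $g$ be either a parameter $r$ or the formula $x\to(y\to y)$. For each source connective $c$ let $\ell_c:=\neg\cdots\neg(x\to y)$, with a different number of negations for each $c$. Given formulas $U_c$ and $E_c$ in $x$, $y$ and parameters, put
\begin{align*}
d_c&:=\cneg\cneg U_c\lor\big(((U_c\land E_c)\land(\ell_c\to\ell_c))\land g\big),\\
H&:=(d_\neg(x)\to g)^{m-1}\land\neg(y\to g)^{m-1}.
\end{align*}
For $\gamma=c(\alpha,\beta)$, we write $U_\gamma,E_\gamma,g_\gamma,H_\gamma$ for the results of substituting $\tau\alpha,\tau\beta$ for $x,y$ in $U_c,E_c,g,H$.
\end{defn}

\begin{lemma}\label{lem:scheme}
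The resulting translation $\tau$ is injective. Moreover, let $\gamma=c(\alpha,\beta)$ and let $w$ be a world of an $m$-model generated by sets $G_w$. Then, at $w$:
\begin{enumerate}
\item $\tau\gamma$ is true iff $U_\gamma$ is true. If $\tau\gamma$ is a glut, then $E_\gamma$ is true and $\tau\gamma\in G_w$. If $\beta=\neg\alpha$, then $H_\gamma$ is not a glut.
\item Suppose that $g_\gamma$ is a glut and that all conjunctions and implications lie in $G_w$. If $U_\gamma,E_\gamma$ are true and $\tau\gamma\in G_w$, then $\tau\gamma$ is a glut. If $\beta\neq\neg\alpha$, then $H_\gamma$ is a glut.
\end{enumerate}
\end{lemma}
\begin{proof}
The instance of $\ell_c$ occupies a fixed position in $\tau\gamma$ and determines $c$, $\tau\alpha$ and $\tau\beta$. Injectivity follows by induction.

1. The first disjunct of $\tau\gamma$ is equivalent to $U_\gamma$ and is never a glut. The second implies both $U_\gamma$ and $E_\gamma$. With (B1), this gives the assertions on $U_\gamma$ and $E_\gamma$. Being a disjunction, $\tau\gamma$ can be a glut only if it lies in $G_w$. If $\beta=\neg\alpha$, then $\tau\beta=d_\neg(\tau\alpha)$, and $H_\gamma$ is barred.

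2. If $U_\gamma,E_\gamma$ are true, the second disjunct is eligible because of $g_\gamma$. It is not barred, as $g_\gamma$ is not a negation. Hence it is a glut, and then so is $\tau\gamma$ if it lies in $G_w$. Next, $\varepsilon=\tau(\neg\alpha)\to g_\gamma$ and $\zeta=\tau\beta\to g_\gamma$ are gluts. By Lemma~\ref{lem:basic}(3), so are $\varepsilon^{m-1}$ and $\zeta^{m-1}$. Thus $H_\gamma$ is eligible. It is barred only if $\varepsilon=\zeta$, that is, only if $\beta=\neg\alpha$.
\end{proof}

\subsection{From $DmbC$ to $C^D_1$}

By the \emph{three-valued systems} we mean $DmbC$, $DmbCciw$, $DmbCci$, $DbC$, $DCi$, $DmbCcl$, $DCila$ and $C^D_1$. All but the last have an additional unary connective $\circ$. By~\cite[Sections 2--6]{VC}, each is characterized, in the sense of Theorem~\ref{thm:VC}, by the serial models with values $T,t,F$ (of which $T,t$ are designated) subject to exactly the following conditions.
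\begin{itemize}
\item Conditions 1 and 2 of Theorem~\ref{thm:VC} hold.
\item If $\circ\alpha$ is designated, then $\alpha$ does not have value $t$. The converse is also required, except in $DmbC$ and $DbC$.
\item Each connective $c$ has one of three \emph{regimes}, depending on the system. A designated formula with main connective $c$ may take the value $t$ always, or never, or only when one of its arguments has value $t$. In $C^D_1$ all connectives have the third regime.
\item In $DmbCcl$, $DCila$ and $C^D_1$, the formula $\alpha\land\neg\alpha$ never has value $t$.
\end{itemize}

\begin{thm}[Definability of the three-valued systems]\label{thm:three}
Every three-valued system is definable in every $C^D_m$, with $\Theta=\emptyset$ and at most one parameter. For $C^D_1$ no parameter is needed, and $\obl$ occurs only in the definition of $\obl$.
\end{thm}
\begin{proof}
Use Definition~\ref{def:scheme}, with $g=x\to(y\to y)$ for $C^D_1$ and $g=r$ otherwise. For $c\neq\circ$, let $U_c$ be $c$ itself, applied to its variables. Let $U_\circ$ be $\cneg\inc x\land\neg\neg(x\to r)$ for $DmbC$ and $DbC$, and $\cneg\inc x$ otherwise. According to the regime of $c$, let $E_c$ be $x\to x$, $\cneg(x\to x)$ or $\inc x\lor\inc y$. For $DmbCcl$, $DCila$ and $C^D_1$, add the conjunct $\inc H$ to $E_\land$.

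In an $m$-model, give a source formula $\alpha$ the value $T$, $t$ or $F$ according as $\tau\alpha$ is a true non-glut, a glut, or false. By Lemma~\ref{lem:scheme}(1), these \emph{induced values} satisfy the four conditions above. So $\tau$ preserves consequence.

To see that $\tau$ reflects consequence, we show that the values $v_w$ of any model of the source are induced in this way. On the same frame, make $r$ true everywhere and each variable true exactly where it is designated. Let $G_w$ consist of all formulas except
\begin{itemize}
\item the formulas $\tau\alpha$ with $v_w(\alpha)\neq t$, and
\item for $DmbC$ and $DbC$, the formulas $\neg(\tau\alpha\to r)$ with $v_w(\circ\alpha)=F$.
\end{itemize}
Since each $\tau\alpha$ is a variable or a disjunction, all conjunctions and implications lie in $G_w$. Also, $r$ is a glut everywhere. We prove by induction that the induced value of $\gamma$ at $w$ is $v_w(\gamma)$. This is clear for variables, so let $\gamma=c(\alpha,\beta)$.

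First, $U_\gamma$ is true iff $\gamma$ is designated. This is immediate from the induction hypothesis, except for $\circ$ in $DmbC$ and $DbC$. There $\tau\alpha\to r$ is a glut, so $\neg(\tau\alpha\to r)$ is eligible. Hence $\neg\neg(\tau\alpha\to r)$ is true iff $\circ\alpha$ is designated, in which case $\cneg\inc\tau\alpha$ is true as well.

If $v_w(\gamma)\neq t$, then $\tau\gamma\notin G_w$, so $\tau\gamma$ is not a glut. Let $v_w(\gamma)=t$. Then $g_\gamma$ is a glut: either it is $r$, or the source is $C^D_1$ and one of $\tau\alpha,\tau\beta$ is a glut. The formula $E_\gamma$ is true by the induction hypothesis and, as to the conjunct $\inc H_\gamma$, by Lemma~\ref{lem:scheme}(2). By injectivity $\tau\gamma\in G_w$, so the same lemma makes $\tau\gamma$ a glut.
\end{proof}

\section{The systems $C^D_n$ for $n\geq2$}\label{sec:rigid}

In a three-valued system, a formula which may take the value $t$ may also take the value $T$. For $n\geq2$, on the other hand, condition (B2) can force a formula to be a glut. We will see that only the primitive connectives can reproduce this behavior. The proof changes a model at a single world.

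\begin{defn}
Let $w$ be a world of an $m$-model. A \emph{twin} of $w$ is either $w$ or a new world $u$, with the same successors as $w$ and no predecessor, such that the enlarged structure is an $m$-model and $u$ agrees with $w$ on all parametric formulas. A formula $X$ is \emph{classical} at a twin if no formula containing $X$ is a glut there.
\end{defn}

By Lemma~\ref{lem:gen}, any choice of truth values for the variables, together with any set $G$ of open formulas, generates a twin. The truth values of the parameters and the parametric gluts are copied from $w$.

\begin{lemma}\label{lem:twin}
Let $X,Y$ be open formulas.
\begin{enumerate}
\item If $C(X)=C'(X)$ for contexts $C,C'$, then $C=C'$.
\item If $X$ is not of the form $\delta^1$ and no member of $G$ contains $X$, then $X$ is classical at each twin generated by $G$.
\item Let $u,u'$ be twins of $w$. Suppose that $X$ is classical at $u$, that $Y$ is classical at $u'$, and that $X$ is true at $u$ iff $Y$ is true at $u'$. If $X=Y$, or if the context $C$ is $\obl$-free, then $C(X)$ is true at $u$ iff $C(Y)$ is true at $u'$.
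\end{enumerate}
\end{lemma}
\begin{proof}
1. If $C=x$ and $C'\neq x$, then $C'(X)$ is parametric or properly contains $X$, so it is not $X$. The case $C'=x$ is symmetric. If neither context is $x$, they have the same main symbol and we proceed by induction.

2. A shortest glut containing $X$ is outside $G$, so it has the form $\delta^1$. It is not $X$. Hence $\inc\delta$ is a shorter glut containing $X$, which is absurd.

3. Use induction on $C$. Parametric contexts, $x$ and the binary connectives are immediate. If $C=\neg C'$ with $x$ in $C'$, then $C'(X)$ is not a glut at $u$ and $C'(Y)$ is not a glut at $u'$, so $\neg$ reverses both truth values. If $C=\obl C'$, then $X=Y$, and the two worlds have the same successors.
\end{proof}

Call a source formula \emph{basic} if its only connectives are $\neg$ and $\land$. Note that $\alpha^k$, $\alpha^{(n)}$ and $\cneg_n\alpha$ are basic when $\alpha$ is. We write $N$ for $d_\neg$ and $A$ for $d_\land$.

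\begin{prop}[Rigidity]\label{prop:rigid}
Let $n\geq2$, let $\tau$ be a definitional translation and let $w$ be a world of an $m$-model. Assume that:
\begin{description}
\item[(a)] whenever $\Gamma\vdash_n\varphi$ with $\Gamma,\varphi$ basic, $\tau\varphi$ is true at each twin of $w$ where $\tau\Gamma$ is true;
\item[(b)] $\tau(p^{n-1})$ and $\tau(\neg p^{n-1})$ are true at $w$.
\end{description}
Then $N$ is the formula $\neg x$, $A$ is the formula $x\land y$, and $n=m$.
\end{prop}
\begin{proof}
Let $B:=\tau(p\land\neg p)=A(p,N(p))$ and $K:=\tau(p^1)=N(B)$. In an $n$-model, if $p^{n-1}$ is a glut then so are $p^1$ and $p$. Hence, by (a) and (b), the formulas $B$, $K$ and $N(K)$ are true at $w$.

Let $u_0,u_1$ be twins generated by $G=\emptyset$, with $z$ false at both, $p$ false at $u_0$ and $p$ true at $u_1$. By Lemma~\ref{lem:twin}(2) applied to the variables, all open formulas are classical at both.

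\medskip\noindent{\bf Step 1.} \emph{At $u_0$, the formula $K$ is true and $N(K)$ is false.}

Since $\neg p^1\vdash_n p$, the formula $N(K)$ is false at $u_0$. Let $S(x):=\tau(\cneg_n x)$. As $\cneg_n\cneg_n p$ and $p$ are interderivable, $S(S(p))$ has different truth values at $u_0$ and $u_1$. So $S(p)$ is open and, by Lemma~\ref{lem:twin}(3), it too has different truth values at $u_0$ and $u_1$. It is false at $u_1$, because $p,\cneg_n p\vdash_n z$. Thus it is true at $u_0$, and so is $K$, because $\cneg_n p\vdash_n p^1$.

\smallskip
In particular, $N\neq x$. Moreover $N(K)$ distinguishes $w$ from $u_0$, so it is open. Therefore $x$ occurs in $N$, both $K$ and $B$ are open, and $B$ is a proper subformula of $K$.

\medskip\noindent{\bf Step 2.} \emph{$K$ has the form $\delta^1$.}

Suppose not. Let $w'$ be the twin which agrees with $w$ on the variables and is generated by the open gluts of $w$ that do not contain $K$. By Lemma~\ref{lem:gen}, $B$ and $K$ remain true at $w'$. By (B2) we have $p\land\neg p,\ p^1\vdash_n\neg p^1$, so $N(K)$ is true at $w'$. But $K$ is classical at $w'$, by Lemma~\ref{lem:twin}(2). It is thus true and classical at both $w'$ and $u_0$. By Lemma~\ref{lem:twin}(3), $N(K)$ is true at $u_0$, contrary to Step~1.

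\medskip\noindent{\bf Step 3.} $N=\neg x$.

We have $N(B)=\neg(\delta\land\neg\delta)$ and $N\neq x$. If also $N\neq\neg x$, then $N=\neg(N_1\land N_2)$ with $N_2(B)=\neg N_1(B)$. By Lemma~\ref{lem:twin}(1), $N_2=\neg N_1$. Hence $x$ occurs in $N_1$ and $N(K)=N_1(K)^1$. The open formula $N_1(K)$ is not a glut at $u_0$, so $N(K)$ is true there, again contrary to Step~1.

\medskip\noindent{\bf Step 4.} $A=x\land y$.

Now $B=A(p,\neg p)=\delta\land\neg\delta$, with $\delta$ open. Take a twin generated by $G=\{p\}$, with $p$ true. Its only open glut is $p$. Since $p$ and $N(p)=\neg p$ are true there, so is $B$, by (a). Thus $\delta$ is a glut, that is, $\delta=p$. The equation $A(p,\neg p)=p\land\neg p$ leaves only $A=x\land y$ and $A=x\land\neg x$. The latter is impossible, since $p\vdash_n p\land p$ makes $A(p,p)$ true at $u_1$.

\medskip\noindent{\bf Step 5.} $n=m$.

By Steps 3 and 4, $\tau$ fixes all basic formulas. By (b), $p^{n-1}$ is a glut in an $m$-model, so $n\leq m$. Take a twin generated by the set of all open formulas, with $p$ true and $z$ false. There $p^{m-1}$ is a glut, by Lemma~\ref{lem:basic}(3). By (a), $p^{m-1},\neg p^{m-1}\nvdash_n z$, so $m\leq n$.
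\end{proof}

\begin{thm}[Definability within the hierarchy]\label{thm:main}
For $n,m\geq1$, the following are equivalent:
\begin{enumerate}
\item $C^D_n$ is definable in $C^D_m$;
\item $C_n$ is definable in $C_m$;
\item $C_n$ is definable in $C^D_m$;
\item $n=1$ or $n=m$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:three} and Remark~\ref{rmk:prop}, item 4 implies items 1 and 2, and each of these implies item 3. Assume item~3, witnessed by $\tau$ and $\Theta$, and let $n\geq2$. Since $p^{n-1},\neg p^{n-1}\nvdash_n z$, some world $w$ of an $m$-model satisfies $\Theta$, $\tau(p^{n-1})$ and $\tau(\neg p^{n-1})$. All twins of $w$ satisfy $\Theta$. So both hypotheses of Proposition~\ref{prop:rigid} hold, and $n=m$.
\end{proof}

\begin{cor}
For $n\geq2$, neither $C_n$ nor $C^D_n$ is definable in any of the three-valued systems.
\end{cor}
\begin{proof}
Otherwise it would be definable in $C^D_1$, by Theorem~\ref{thm:three} and transitivity.
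\end{proof}

\section{Translations with a decoding formula}\label{sec:decode}

\begin{defn}
A logic $\mathbf L$ is \emph{definable up to decoding} in $\mathbf L'$ if there are $\tau$ and $\Theta$ of the kind described in Definition~\ref{def:definable}, and a context $\rho(x)$ in the language of $\mathbf L'$, such that for all $\Gamma$ and $\varphi$,
\[
\Gamma\vdash_{\mathbf L}\varphi\quad\text{iff}\quad\Theta,\{\rho(\tau\gamma):\gamma\in\Gamma\}\vdash_{\mathbf L'}\rho(\tau\varphi).
\]
We say that $\varphi$ \emph{holds} at a world if $\rho(\tau\varphi)$ is true there.
\end{defn}

\subsection{The case of $C^D_n$}

Step~2 above relied on the fact that a glut, unless it has the form $\delta^1$, can be turned into a true non-glut. This becomes harmless if, for the source formulas $\delta^1$ alone, a true non-glut is decoded as falsity. The decoding must then recognize these formulas, and we use accessible worlds to store the necessary information.

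Fix $n\geq2$ and $m\geq1$. Let $\mathcal K_{2j}$ be the set of source formulas of the form $\delta^j$, and $\mathcal K_{2j+1}$ the set of those of the form $\delta^j\land\neg\delta^j$. Thus $\mathcal K_0$ is the set of all source formulas and, for $k\geq1$,
\[
\mathcal K_k=\{\neg\alpha:\alpha\in\mathcal K_{k-1}\}\ \ (k\text{ even}),\qquad
\mathcal K_k=\{\alpha\land\neg\alpha:\alpha\in\mathcal K_{k-1}\}\ \ (k\text{ odd}).
\]

\begin{defn}
Take distinct parameters $r,a_1,\dots,a_{2n-2}$, and let $k$ range over $1,\dots,2n-2$. Put $\per x:=\cneg\obl\cneg x$ and
\begin{gather*}
s_k:=a_k\land\cneg a_1\land\dots\land\cneg a_{k-1},\qquad
\Box_kx:=\obl(s_k\to x),\qquad \Box_0x:=x\to x,\\
\mu:=\cneg s_1\land\dots\land\cneg s_{2n-2}\land\per(s_2\land\per s_1),\\
\rho(x):=\mu\to\big((\Box_2x\land\neg x)\lor(\cneg\Box_2x\land x)\big).
\end{gather*}
Let $\tau$ be given by Definition~\ref{def:scheme} with $g=r$ and the formulas below, where $\#\in\{\lor,\to\}$ and $J(x):=\rho(x)\land\rho(d_\neg(x))$:
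\begin{align*}
U_\neg&:=\big(\mu\land(\inc x\lor(\rho(x)\leftrightarrow\Box_2\Box_1x))\big)\lor\bigvee_{k\text{ even}}(s_k\land\Box_{k-1}x),\\
U_\land&:=(\mu\land\rho(x)\land\rho(y))\lor\bigvee_{k\text{ odd}}(s_k\land\Box_{k-1}x\land\cneg\inc H),\\
U_\#&:=\mu\land(\rho(x)\mathbin{\#}\rho(y)),\qquad U_\obl:=\mu\land\obl\rho(x)\land(\per\mu\lor\rho(x)),\\
E_\neg&:=\inc x,\qquad E_\#:=J(x)\lor J(y),\qquad E_\obl:=J(x),\\
E_\land&:=(J(x)\lor J(y))\land(\inc H\lor\cneg\Box_{2n-2}x).
\end{align*}
\end{defn}

There is no circularity, since $d_\neg$ involves neither $H$ nor $J$. A world is a \emph{$k$-world} if it satisfies $s_k$, and a \emph{main world} if it satisfies $\mu$. These classes of worlds are pairwise disjoint. A source formula $\gamma$ is \emph{inverted} at a main world if $\Box_2\tau\gamma$ is true there. At a main world, an inverted $\gamma$ holds iff $\neg\tau\gamma$ is true, and any other $\gamma$ holds iff $\tau\gamma$ is true. At the remaining worlds every formula holds.

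\begin{lemma}\label{lem:code}
In every $m$-model:
\begin{enumerate}
\item At a $k$-world, the translation of a compound $\gamma$ is true iff either $k$ is even, $\gamma=\neg\alpha$ and $\Box_{k-1}\tau\alpha$ is true; or $k$ is odd, $\gamma=\alpha\land\beta$, $\Box_{k-1}\tau\alpha$ is true and $H_\gamma$ is not a glut.
\item If $\gamma\in\mathcal K_k$, then $\Box_k\tau\gamma$ is true everywhere.
\item At a main world, every $\delta^1$ is inverted. No double negation is inverted, nor is any compound formula which is not a negation.
\item At a main world, if $\tau\alpha$ is a glut, then $\alpha$ holds and $\tau(\neg\alpha)$ is true. If $\tau\alpha$ is not a glut, then neither is $\tau(\neg\alpha)$, and exactly one of $\alpha,\neg\alpha$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Lemma~\ref{lem:scheme}(1). Item 2 follows from item~1 by induction on $k$, since $H_{\alpha\land\neg\alpha}$ is never a glut.

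3. The first assertion is a case of item 2. A main world sees a $2$-world $u$ which sees a $1$-world $u'$. By item 1, the translation of a compound non-negation is false at $u$. Also $\tau(\neg\alpha)$ is false at $u'$, so $\tau(\neg\neg\alpha)$ is false at $u$.

4. The first assertion is immediate from the definitions of $\rho$ and $U_\neg$. Suppose that $\tau\alpha$ is not a glut. Then $E_{\neg\alpha}$ is false, so $\tau(\neg\alpha)$ is not a glut. By item 1, $\neg\alpha$ is inverted iff $\Box_2\Box_1\tau\alpha$ is true. If it is inverted, then $\tau(\neg\alpha)$ is true iff $\alpha$ holds. If it is not, then $\tau(\neg\alpha)$ is true iff $\alpha$ does not hold. In both cases, $\neg\alpha$ holds iff $\alpha$ does not.
\end{proof}

\begin{prop}[Soundness of the decoded translation]\label{prop:sound}
If $\Gamma\vdash_n\varphi$, then in every $m$-model $\varphi$ holds wherever $\Gamma$ holds.
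\end{prop}
\begin{proof}
Only main worlds need attention. Restrict the accessibility relation to them, and add a loop at each main world which has no main successor. We show that this serial frame, with ``holds'' in the role of ``is true'', is an $n$-model. Call $\alpha$ a \emph{source glut} if both $\alpha$ and $\neg\alpha$ hold, that is, if $J(\tau\alpha)$ is true. By Lemma~\ref{lem:code}(4), the translation of a source glut is a glut.

(B0): A compound $\gamma$ which is not a negation is not inverted, so it holds iff $U_\gamma$ is true. This gives the clauses for $\land,\lor,\to$, and also for $\obl$ on the new frame. The clause for $\neg$ follows from Lemma~\ref{lem:code}(4).

(B1): If a compound $\gamma$ is a source glut, then $\tau\gamma$ is a glut, so $E_\gamma$ is true. Unless $\gamma$ is a negation, it follows that one of its arguments is a source glut. If $\gamma=\neg\alpha$, it follows that $\tau\alpha$ is a glut, so $\alpha$ holds along with $\neg\alpha$.

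(B2): Let $\inc\delta$ be a source glut, so that $\delta^1$ holds. As $\tau(\inc\delta)$ is a glut, $\tau(\delta^1)$ is true. As $\delta^1$ is inverted and holds, $\neg\tau(\delta^1)$ is true too. Thus $\tau(\delta^1)$ is a glut, and $\tau(\neg\delta^1)$ is true. The double negation $\neg\delta^1$ is not inverted, so it holds.

(B3): For $\gamma=\delta^{n-1}\land\neg\delta^{n-1}$, the second conjunct of $E_\gamma$ is false, by Lemmas~\ref{lem:scheme}(1) and~\ref{lem:code}(2). So $\gamma$ is not a source glut and, by (B1), neither is $\delta^n$.
\end{proof}

\begin{prop}[Completeness of the decoded translation]\label{prop:complete}
For every $n$-model $\mathcal M$ with set of worlds $W$, there is an $m$-model whose worlds include $W$, and in which a source formula holds at $w\in W$ iff it is true at $w$ in $\mathcal M$.
\end{prop}
\begin{proof}
Add worlds $e_1,\dots,e_{2n-2}$ to the frame, accessible from all worlds, old and new. Make $a_k$ true exactly at $e_k$, and $r$ true everywhere. The variables keep their truth values on $W$ and are false at each $e_k$. Let $G_{e_k}$ be the set of all formulas. For $w\in W$, let $G_w$ consist of all formulas except the $\tau\alpha$ such that $\alpha$ is not a glut at $w$ in $\mathcal M$.

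In the generated $m$-model, the main worlds are those of $W$, and the standing hypotheses of Lemma~\ref{lem:scheme}(2) are met everywhere. In particular, $H_{\alpha\land\beta}$ is a glut iff $\beta\neq\neg\alpha$. By Lemma~\ref{lem:code}(1) and induction on $k$, it follows that $\Box_k\tau\gamma$ is true iff $\gamma\in\mathcal K_k$. So the inverted formulas are exactly those of the form $\delta^1$. We prove by induction on $\gamma$ that, at every $w\in W$,
\[
(*)\qquad\gamma\text{ holds iff it is true in }\mathcal M,\quad\text{and}\quad\tau\gamma\text{ is a glut iff }\gamma\text{ is a glut in }\mathcal M.
\]
This is clear for variables.

Let $\gamma=\neg\alpha$, assuming $(*)$ for $\alpha$. If $\alpha$ is not a glut in $\mathcal M$, apply Lemma~\ref{lem:code}(4) and (B1). If it is, then $\gamma$ is true in $\mathcal M$, and $U_\gamma,E_\gamma$ are true. By Lemma~\ref{lem:scheme}, $\tau\gamma$ is true, and it is a glut iff $\gamma$ is a glut in $\mathcal M$. If $\gamma$ is not inverted, it therefore holds. If $\gamma$ is inverted, then $\alpha=\inc\delta$, and $\gamma$ is a glut in $\mathcal M$ by (B2). So $\tau\gamma$ is a glut, and again $\gamma$ holds.

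Let $\gamma=c(\alpha,\beta)$ with $c\neq\neg$. It is not inverted, so the first half of $(*)$ follows from the definition of $U_c$. If $\gamma$ is not a glut in $\mathcal M$, then $\tau\gamma\notin G_w$, and $\tau\gamma$ is not a glut. Suppose that $\gamma$ is a glut in $\mathcal M$. By the previous paragraph, $(*)$ is available for $\neg\alpha$ and $\neg\beta$. Hence $J(\tau\alpha)\lor J(\tau\beta)$ is true, by (B1). By (B2) and (B3), $\gamma$ is not of the form $\delta^{n-1}\land\neg\delta^{n-1}$. So if $c$ is $\land$, then $\beta\neq\neg\alpha$ or $\alpha\notin\mathcal K_{2n-2}$. In all cases $E_\gamma$ is true, and $\tau\gamma$ is a glut by Lemma~\ref{lem:scheme}(2).
\end{proof}

\begin{thm}[Collapse up to decoding]\label{thm:collapse}
For all $n,m\geq1$, the logic $C^D_n$ is definable up to decoding in $C^D_m$, with $\Theta=\emptyset$.
\end{thm}
\begin{proof}
For $n\geq2$, combine Propositions~\ref{prop:sound} and~\ref{prop:complete}. For $n=1$, use Theorem~\ref{thm:three} and $\rho(x)=x$.
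\end{proof}

\subsection{The case of $C_n$}

We now show that the deontic operator is indispensable in Theorem~\ref{thm:collapse}. The following lemma copies the behavior of one formula onto another.

\begin{lemma}\label{lem:copy}
Let $u,u'$ be twins of $w$, and let $X,Y$ be open, with $X$ of neither of the forms $\inc\delta$ and $\delta^1$. Suppose that $X$ is true at $u'$ iff $Y$ is true at $u$, and that $X$ is a glut at $u'$ if $Y$ is a glut at $u$. Then there is a twin $u''$ such that:
\begin{enumerate}
\item $u''$ agrees with $u'$ on the truth of all formulas not containing $X$;
\item for each $\obl$-free context $C$, $C(X)$ is true at $u''$ iff $C(Y)$ is true at $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u''$ agree with $u'$ on the variables. Let its generating set $G$ consist of the open gluts of $u'$ not containing $X$, together with the formulas $C(X)$ such that $x$ occurs in $C$ and $C(Y)$ is a glut at $u$. Lemma~\ref{lem:gen} gives item~1.

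Observe that if $C(X)=\delta\land\neg\delta$, then $C\neq x$, and so $C=C'\land\neg C'$ for some context $C'$, by Lemma~\ref{lem:twin}(1). Likewise, if $C(X)=\delta^1$, then $C=(C')^1$ for some $C'$. Iterating, if $C(X)$ is barred then so is $C(Y)$, and the same holds for being of the form $\delta^1$.

We prove item~2 by induction on $C$, together with the corresponding statement for gluts. Parametric contexts are immediate. Let $C=x$. The formula $X$ has the same truth value at $u''$ as at $u'$. If $Y$ is a glut at $u$, then $X$ is eligible at $u''$, is not barred and lies in $G$, so it is a glut. Otherwise $X\notin G$, and it is not a glut.

For compound $C$ containing $x$, the induction hypothesis shows that $C(X)$ at $u''$ and $C(Y)$ at $u$ agree in truth value and in eligibility. If $C(Y)$ is a glut, then $C(X)$ is eligible, is not barred and lies in $G$, so it is a glut. If $C(X)$ is a glut, then it lies in $G$ or has the form $\delta^1$. In the first case $C(Y)$ is a glut by Lemma~\ref{lem:twin}(1), and in the second by (B2).
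\end{proof}

\begin{thm}[Decoding without the deontic operator]\label{thm:prop}
$C_n$ is definable up to decoding in $C_m$ if and only if $n=1$ or $n=m$.
\end{thm}
\begin{proof}
The ``if'' part follows from Theorem~\ref{thm:main}. Conversely, let $n\geq2$, and let $\tau,\Theta,\rho$ be $\obl$-free witnesses. By Lemmas~\ref{lem:gen} and~\ref{lem:basic}, taking all formulas as $G_w$,
\[
p\land q,\ \neg(p\land q),\ p^{n-1},\ \neg p^{n-1}\ \nvdash_n\ z.
\]
So there is a world $w$ of an $m$-model where these four premises hold, $z$ does not hold, and $\Theta$ is true. At each twin of $w$, the set of formulas that hold is closed under consequence in $C_n$.

At $w$ the formulas $p\land p$ and $\neg p$ hold, while $p\land z$, $z\land p$ and $\neg\neg z$ do not. So $x$ and $y$ occur in $A$, and $x$ occurs in $N$. Hence the translation of a basic formula contains all its variables. Let $X:=A(p,q)$. At every twin,
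\[
(\dagger)\qquad\rho(X)\text{ is true iff }\rho(p)\text{ and }\rho(q)\text{ are true}.
\]
Note that neither $\rho(p)$ nor $\rho(q)$ contains $X$.

For $i,j\in\{0,1\}$, let $u_{ij}$ be the twin where $p,q$ have truth values $i,j$ and the other variables are as at $w$, generated by the open gluts of $w$ containing neither $p$ nor $q$. There $z$ does not hold, and all formulas containing $p$ or $q$ are classical. By Lemma~\ref{lem:twin}(3), there is a map $f:\{0,1\}\to\{0,1\}$ such that $\rho(Y)$ has truth value $f(i)$ whenever an open $Y$ is classical with truth value $i$. At $u_{11}$ the theorem $\cneg_n(p\land\cneg_n p)$ holds, while $p\land\cneg_n p$ does not, since it entails $z$. So $f$ is a bijection. This has two consequences.
\begin{itemize}
\item By $(\dagger)$, $X$ is true at some $u_{ij}$ and false at another. A formula $\inc\delta$ containing $p$ is false at all $u_{ij}$, and its negation is true at all of them. So $X$ has neither of the forms excluded in Lemma~\ref{lem:copy}.
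\item At each $u_{ij}$, the formulas $\tau(\cneg_n\cneg_n p)$ and $p$ have the same truth value. As $(\cneg_n\cneg_n p)^{(n)}$ is a theorem, Lemma~\ref{lem:twin}(3) shows that $p^{(n)}$ holds at $u_{ij}$. Likewise, so does $q^{(n)}$.
\end{itemize}

\noindent{\bf Fact 1:} $X$ is a glut at $w$.

Otherwise, apply Lemma~\ref{lem:copy} with $Y=X$ and $u=w$, taking for $u'$ a world $u_{ij}$ where $X$ has the same truth value as at $w$. By item~2, $p\land q$ and $\neg(p\land q)$ hold at $u''$. By item~1, $p^{(n)}$ and $q^{(n)}$ hold there and $z$ does not. But these four formulas entail $z$, by (B1).

\medskip\noindent{\bf Fact 2:} At every twin $u$, an open formula $Y$ is true iff $\rho(Y)$ is.

If $Y$ is true at $u$, apply Lemma~\ref{lem:copy} with $u'=w$, as Fact~1 permits. Both $\rho(p)$ and $\rho(q)$ remain true at $u''$. By $(\dagger)$ so is $\rho(X)$, and hence $\rho(Y)$ is true at $u$. In particular $f(1)=1$, so $f(0)=0$. If $Y$ is false at $u$, take for $u'$ a world $u_{ij}$ where $X$ is false. Then $\rho(X)$ is false at $u'$. By $(\dagger)$ it is false at $u''$ too, and hence $\rho(Y)$ is false at $u$.

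\smallskip
By Fact~2, a basic formula holds at a twin iff its translation is true there. Both hypotheses of Proposition~\ref{prop:rigid} are therefore satisfied, and $n=m$.
\end{proof}

\section{Consequences for Moral Dilemmas}

In~\cite[Section 8]{VC}, the strength of a dilemma is measured by the negation used to express the prohibition, and stronger dilemmas are accommodated by moving to a higher level. If all definable negations are admitted, infinitely many strengths are available at every level. This is a consequence of the familiar fact that iterated negations do not collapse in da Costa's calculi. For $k\geq1$, put
\[
\neg_k\alpha:=\cneg\alpha\lor(\alpha\land\neg\alpha\land\dots\land\neg^{[k]}\alpha),
\]
where $\neg^{[k]}$ is a string of $k$ negations.

\begin{prop}
For all $m,k\geq1$, we have $\cneg p\vdash_m\neg_{k+1}p\vdash_m\neg_kp\vdash_m\neg p$. The dilemma $\{\obl p,\obl\neg_kp\}$ entails neither $\obl\neg_{k+1}p$ nor $\obl q$ in $C^D_m$.
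\end{prop}
\begin{proof}
The entailments are immediate. On one reflexive world, make $p$ true and $q$ false, and let $G_w=\{p,\neg p,\dots,\neg^{[k-1]}p\}$. These formulas are gluts, $\neg^{[k]}p$ is a true non-glut, and $\neg^{[k+1]}p$ is false. So $\neg_kp$ is true and $\neg_{k+1}p$ is false.
\end{proof}

Thus the number of tolerable strengths of dilemma does not separate the levels. Theorem~\ref{thm:main} does separate them. Whatever is formalized in $C^D_1$ can be carried to any other level by redefining the connectives, and for $n\geq2$ there is no such way back. Passing from $C^D_2$ to $C^D_3$ is different: neither system can be recovered from the other in this manner.

\section{Concluding Remarks}

Under definitional translations, the systems $C^D_n$ consist of a least element $C^D_1$ and an infinite antichain above it, and the seven deontic logics with a primitive consistency operator studied in~\cite{VC} are all definable in that least element. Once decoding formulas are admitted, the deontic levels become interdefinable while the propositional ones keep the same order. The accessible worlds of a swap Kripke model therefore do more than interpret obligation: they can store information about the form of a formula.

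The lower bounds concern translations which fix the variables and which preserve and reflect consequence. We have not treated translations which replace variables by compound formulas, or which are only required to preserve and reflect theoremhood. Nor have we determined the order of definability among the three-valued systems themselves.

\end{document}
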